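# Learning k-term DNF with k Equivalence Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Goldman, Hancock and Matar proved that a $k$-term DNF formula over $n$ variables can be identified exactly with $n(\log n)^{O(1)}2^{O(k)}$ membership queries and $k$ equivalence queries, or $k+1$ equivalence queries when $k$ is not given. Their proof calls the term-finding procedure of Blum and Rudich, which does most of the work. We give a short proof that does not use that procedure. Our learner takes the term describing a counterexample and greedily deletes its literals, trying $2^{O(k)}\log n$ fixed deletion orders. We show that one of these orders ends at a term of the target. The only results used without proof are Hall's theorem and the standard construction of universal sets. When $k$ is not given, the learner does not need even an upper bound on it.

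## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner identifies an unknown function $f$ through two kinds of question. A membership query asks for the value of $f$ at one point. An equivalence query proposes a hypothesis and, unless the hypothesis is correct, yields a point where it is wrong. Counterexamples correspond to prediction mistakes in on-line learning [Lit88], so it is natural to make equivalence queries as rare as possible.

Blum and Rudich [BR92] showed that $k$-term DNF formulas are learnable in time polynomial in $n$ and $2^k$. Bshouty, Goldman, Hancock and Matar [BGHM93, Theorem 3] reduced the number of equivalence queries to $k$, or to $k+1$ for unknown $k$. Their algorithm uses DNF hypotheses and $n(\log n)^{O(1)}2^{O(k)}$ membership queries, and it runs in polynomial time for $k=O(\log n)$. Its equivalence query counts meet lower bounds of Bshouty and Cleve [BC92].

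That proof takes from [BR92] a procedure that turns a positive example into a short list of terms, one of which belongs to the target. In outline, the procedure first moves the example by a randomized sweep to isolate a term. It next reads off all but $O(k)$ literals of that term (see [ANPS25] for an account of these two steps). The missing literals must then be recovered and the procedure derandomized. Finally, [BGHM93] filters the list to remove terms that do not imply the target.

Later algorithms for this class use the monotone theory [Bsh95], divide and conquer [Bsh97], automata [Kus97, BBB+00], or threshold functions [ANPS25]. Several are simpler than that of Blum and Rudich, and the last is faster. To our knowledge, none of them gives the bound of $k$ equivalence queries.

Here we replace the whole term-finding procedure, and the filter after it, by one greedy loop. The loop is the familiar reduction to a prime implicant, used for monotone DNF by Valiant [Val84] and Angluin [Ang88]. Our contribution is Lemma 3: if the variables are processed in two groups, then placing fewer than $2k$ of them in the right groups forces the loop to return a term of the target. We keep the implicant test and the outer loop of [BGHM93], and prove what we need about both. Other borrowed ideas are credited where they appear. Table 1 lists the resulting bounds.

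| Hypotheses | $k$ given? | Equivalence queries | Membership queries in [BGHM93] | Membership queries here |
|---|---|---|---|---|
| DNF | yes | $k$ | $n2^{O(k)}(\log n)^{O(1)}$ | $n2^{O(k)}\log^2 n$ |
| DNF | no | $k+1$ | $n2^{O(k)}(\log n)^{O(1)}$ | $n2^{O(k)}\log^3 n$ |
| $k$-term DNF | yes / no | $k$ / $k+1$ | $n2^{O(k^2)}(\log n)^{O(k)}$ | $n2^{O(k)}\log^3 n$ |

*Table 1: The first two rows are Theorem 3 of [BGHM93]. The last is its companion, Theorem 4, which we obtain as a corollary. All our algorithms are deterministic.*

Section 2 explains why the deletion order matters, and Section 3 fixes notation. Section 4 contains the whole proof for known $k$. Section 5 treats a learner that knows nothing about $k$, and then $k$-term hypotheses.

## 2 Motivation

Consider $f=v_1v_2\vee\bar v_1v_3$ and the positive example $111$. Start with the term $v_1v_2v_3$, and delete a literal whenever the remainder still implies $f$. The order $1,2,3$ produces $v_2v_3$. This is a prime implicant, but it leaves both terms of $f$ still to be found, so the example has been wasted. The order $3,1,2$ produces $v_1v_2$: once $v_3$ is gone, the negative example $010$ prevents the deletion of $v_1$.

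In general, we want a few early deletions outside a term to prevent every deletion inside it. If only $O(k)$ variables need to be placed correctly, we do not have to find them. A universal set will contain a correct placement.

## 3 Definitions

The variables are $v_1,\ldots,v_n$, where $n\ge2$, and we identify each with its index. A *term* is a conjunction of literals on distinct variables, also viewed as a set of literals. The empty term is true. We write $\mathrm{var}(C)$ for the set of variables of a term $C$. A term is an *implicant* of $g$ if it implies $g$, and a *prime implicant* if, in addition, no proper subset of it does. A formula *covers* a set of assignments if it is true on all of them. For an assignment $x$ and a set $Z$ of variables, $x^Z$ denotes $x$ with the variables in $Z$ flipped.

The target $f$ is a disjunction of at most $k$ terms. After deleting unnecessary literals, we may assume that **every term of $f$ is a prime implicant of $f$**. We fix one such representation for the analysis. A membership query returns $f(x)$. The query $\mathrm{Equiv}(h)$ returns "yes" if $h\equiv f$, and otherwise some $x$ with $h(x)\ne f(x)$.

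A set $U\subseteq\{0,1\}^n$ is *$(n,r)$-universal* if every setting of at most $r$ variables extends to a member of $U$. We use two standard results.

* **Universal sets** [NN90, NSS95]. An $(n,r)$-universal set of size $2^{O(r)}\log n$ can be constructed deterministically in time $2^{O(r)}n\log n$.
* **Hall's theorem** [Hal35]. A finite family of finite sets has a system of distinct representatives if, for every $j$, any $j$ of the sets together contain at least $j$ elements.

For a term $C$ and an assignment $a$, let $C|a$ be the assignment that satisfies $C$ and agrees with $a$ outside $\mathrm{var}(C)$. Given $U$, the *test points* of $C$ are
$$Q(C)=\{\,C|a \;:\; a\in U\,\}.$$

Running times count a query as one step. Charging for writing out each query multiplies them by at most $O(n)$.

## 4 k-term DNF Formulas When k Is Known

Throughout this section $U$ is $(n,2k)$-universal.

### 4.1 A Greedy Algorithm

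We begin with the implicant test of [BGHM93].

**Lemma 1** *Let $g$ be a DNF formula with at most $k$ terms. A term $C$ implies $g$ if and only if $g$ covers $Q(C)$.*

**Proof:** Every test point satisfies $C$, which gives one direction. For the other, suppose $C(z)=1$ and $g(z)=0$. From each term of $g$ choose a literal that is false at $z$. Some $a\in U$ agrees with $z$ on the variables of these literals. So does $C|a$, and hence $g(C|a)=0$. □

Figure 1 shows the greedy loop. The vector $m$ divides the variables into an early group and a late group. By Lemma 1, a deletion is accepted exactly when the shorter term implies $f$.

```
Shrink(x, m, U)
  Let C be the conjunction of the n literals true at x.
  List the indices i with m_i = 1 in increasing order,
    followed by those with m_i = 0 in increasing order.
  For each i in this list
      Let C' be C without its literal on v_i.
      If membership queries show that f covers Q(C'), set C ← C'.
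  Return C.
```
*Figure 1: Greedy deletion, starting from a positive example $x$.*

### 4.2 Finding a Term of the Target

The next lemma is a form of the matching argument that is standard in the study of minimal unsatisfiable formulas and autarkies [AL86, FKS02]. Its point is that one set $V$ serves for every $z$.

**Lemma 2** *For any terms $R_1,\ldots,R_s$ there is a set $V$ of at most $s$ of their variables with the following property. For every assignment $z$, some setting of $V$ alone falsifies all the $R_j$ that are false at $z$.*

**Proof:** Take a maximal $J\subseteq\{1,\ldots,s\}$, possibly empty, for which $V_0=\bigcup_{j\in J}\mathrm{var}(R_j)$ has at most $|J|$ elements. Any $p\ge1$ of the remaining terms together contain more than $p$ variables outside $V_0$, since otherwise they could be added to $J$. By Hall's theorem, the remaining terms have distinct representative variables outside $V_0$. Let $V$ consist of $V_0$ and these representatives. Given $z$, copy $z$ on $V_0$, and set each representative so as to falsify its own term. □

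We now prove the main lemma. The set $W$ below comes from Blum and Rudich's analysis and is called the protected set in [ANPS25]. The set $D$ does the job of their sweep. Neither set is computed by the learner.

**Lemma 3** *If $f(x)=1$, then for some $m\in U$ the call $\mathrm{Shrink}(x,m,U)$ returns a term of $f$ that is true at $x$.*

**Proof:** From each term of $f$ that is false at $x$, pick one variable whose literal is false at $x$. Let $W$ be the set of these variables.

Among the terms $R$ of $f$ that are true at $x$, choose one for which the characteristic vector of $\mathrm{var}(R)\setminus W$ is lexicographically least. Call it $T$, and put $I=\mathrm{var}(T)$. If another such term $R$ has a different vector, let $d_R$ be the first index at which the two vectors differ. By the choice of $T$, this index lies in $\mathrm{var}(R)$ and outside $I\cup W$. Let $D$ be the set of these indices $d_R$.

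Finally, *shorten* each term of $f$ other than $T$ by erasing its literals on $I$. Let $V$ be the set that Lemma 2 gives for the shortened terms.

We have $|W|+|D|<k$ and $|V|<k$, and $D\cup V$ is disjoint from $I$. Hence some $m\in U$ satisfies
$$m_j=1\ \text{ for } j\in D\cup V,\qquad m_j=0\ \text{ for } j\in I\cap W.$$
Consider the order defined by this $m$. We claim the following.

> $(*)$ For each $i\in I$ there is a set $Z$ of variables outside $I$, all processed before $i$, such that $f(x^{Z\cup\{i\}})=0$.

**Case 1: $i\notin W$.** Take $Z=\{d\in D: d<i\}$. These variables precede $i$ whatever the value of $m_i$. No variable of $W$ is flipped, so the terms false at $x$ remain false. A term $R$ true at $x$ either contains the variable $i$, or has a vector differing from that of $T$ at $i$. In the latter case $d_R<i$, so $d_R\in Z$. Either way a variable of $R$ is flipped, and $R$ becomes false.

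**Case 2: $i\in W$.** Since $T$ is a prime implicant, there is a $z$ with $f(z)=0$ that agrees with $x^{\{i\}}$ on $I$. Starting from $x^{\{i\}}$, give $V$ the setting that Lemma 2 provides for $z$. The result is $y=x^{Z\cup\{i\}}$ for some $Z\subseteq V$, and all of $V$ precedes $i$. Each term of $f$ is false at $z$, either through a literal on $I$ or through its shortened form. In the first case it is false at $y$ because $y$ and $z$ agree on $I$. In the second it is false at $y$ by the setting of $V$. This proves $(*)$.

Now follow the run. Suppose that, of the variables processed so far, exactly those outside $I$ have been deleted, and let $i$ be the next one. If $i\notin I$, then $C'$ still contains $T$, so the deletion is accepted. If $i\in I$, then the negative example in $(*)$ satisfies $C'$, so the deletion is rejected. By induction the run returns $T$. □

### 4.3 The Number of Equivalence Queries

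```
Learn(n, k)
  Construct an (n,2k)-universal set U, and set h ← false.
  Repeat k times
      If Equiv(h) answers "yes", return h.
      Let x be the counterexample.
      For every m in U, add the term Shrink(x, m, U) to h.
  Return h.
```
*Figure 2: The learner for known $k$.*

**Theorem 1** *Given $k$, the algorithm of Figure 2 exactly identifies any $k$-term DNF formula. It makes at most $k$ equivalence queries, all with DNF hypotheses. Its running time and number of membership queries are $n2^{O(k)}\log^2n$.*

**Proof:** On a positive example, Shrink returns an implicant of $f$. Thus, inductively, $h$ implies $f$ and every counterexample $x$ is positive. By Lemma 3, the iteration adds a term of $f$ that is true at $x$. This term is new because $h(x)=0$. After at most $k$ counterexamples $h$ contains every term of $f$, and so $h\equiv f$.

There are at most $k|U|$ calls to Shrink. Each makes at most $n|U|$ membership queries. Each takes time $O(n|U|)$, since a step changes at most one bit of each stored test point. □

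Suppose the learner knows only an upper bound $K\ge k$. It can build $U$ from $K$ and repeat the loop until it hears "yes". The same proof gives at most $k+1$ equivalence queries, and polynomial time when $K=O(\log n)$.

## 5 k-term DNF Formulas When k Is Unknown

The universal set in Figure 2, like the one in [BGHM93], is built from a bound on $k$. We now dispense with that bound, while keeping the cost at $2^{O(k)}$ for the true $k$. Trying successive guesses could waste counterexamples. We therefore arrange that every counterexample raises, by one, a lower bound on the number of terms needed to cover the stored examples.

### 5.1 Arbitrary DNF Hypotheses

To limit the number of stored examples we use a classical bound, due essentially to Chandra and Markowsky [CM78]. We include the known proof by minimal covers; see [SST08] for its history.

**Lemma 4** *A DNF formula $g$ with at most $t$ terms has fewer than $2^t$ prime implicants.*

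**Proof:** Let $P$ be a prime implicant. Let $A$ be a minimal set of terms of $g$ whose disjunction is implied by $P$. Since $A$ is nonempty, it suffices to show that $A$ determines $P$. We show that $P$ consists of the literals that occur in $A$ and whose negations do not.

By minimality, no term of $A$ contains the negation of a literal of $P$. Every literal of $P$ occurs in $A$, since otherwise it could be deleted from $P$. Now let $\ell\notin P$ be a literal of some $R\in A$, so that its variable is outside $\mathrm{var}(P)$. By minimality, some assignment satisfies $P$ and $R$ but no other term of $A$. Flipping the variable of $\ell$ keeps $P$ true and makes $R$ false. Another term of $A$ must become true, and that term contains $\bar\ell$. □

```
Learn-Unknown(n)
  X ← ∅.
  For t = 0, 1, 2, ...
      Construct an (n,2t)-universal set U.
      Run Shrink(x, m, U) for every x in X and m in U.
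      Let H be the set of distinct outputs; if there are more
        than 2^t, keep only 2^t of them.
      Let h be the disjunction of H.
      If Equiv(h) answers "yes", return h.
      Add to X the test points Q(C) of every C in H.
      Add the counterexample to X if it is positive.
```
*Figure 3: The learner for unknown $k$. Test points are taken with respect to the current $U$.*

While $t<k$, Shrink may return a term that does not imply $f$. Its test points are nevertheless positive, so $X$ contains only positive examples.

**Lemma 5** *Suppose that the set $X$ at the start of round $t$ cannot be covered by fewer than $t$ terms of $f$. Let $g$ be a disjunction of at most $t$ terms of $f$ that covers $X$ and every $Q(C)$ with $C\in H$. Then every member of $H$ implies $g$, and every term of $g$ belongs to $H$. In particular, $h\equiv g$.*

**Proof:** Each $C\in H$ implies $g$, by Lemma 1. Consider any run of Shrink with output $C\in H$. Every term it accepted contains $C$, and so implies $g$. Every term it rejected has a test point where $f$, and hence $g$, is false. The run is therefore the same as it would be with target $g$.

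It follows that $C$ is a prime implicant of $g$: a literal that could be deleted from $C$ could also have been deleted when it was tried. By Lemma 4, $|H|<2^t$. So no output was discarded, and all runs of this round are the same as with target $g$.

The terms of $g$ are prime implicants of $f$, and hence of $g$. By Lemma 3 applied to $g$, the terms of $g$ that lie in $H$ cover $X$. There must be at least $t$ of them, so they are all the terms of $g$. □

**Theorem 2** *With no information about $k$, the algorithm of Figure 3 exactly identifies any $k$-term DNF formula. It makes at most $k+1$ equivalence queries, all with DNF hypotheses. Its running time and number of membership queries are $n2^{O(k)}\log^3n$.*

**Proof:** We show by induction that, at the start of round $t$, the set $X$ cannot be covered by fewer than $t$ terms of $f$. This is trivial for $t=0$.

Suppose round $t$ receives a counterexample $z$, and a disjunction $g$ of at most $t$ terms of $f$ covers the updated $X$. Lemma 5 gives $h\equiv g$. But $g(z)=f(z)$, because a positive $z$ was added to $X$ and a negative $z$ falsifies every term of $f$. This contradicts $h(z)\neq f(z)$ and completes the induction.

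Since $f$ itself covers $X$, only rounds $0,\ldots,k$ can occur. Each adds at most $1+2^t|U|$ points to $X$, so $|X|\le2^{O(k)}\log n$ throughout. A round makes $|X||U|$ calls to Shrink. Each costs $O(n|U|)$, plus $O(n2^t)$ to compare its output with the terms already kept. The bounds follow. □

Theorems 1 and 2 together give Theorem 3 of [BGHM93].

### 5.2 Hypotheses with at Most k Terms

**Corollary 3** *Any $k$-term DNF formula can be exactly identified, using only $k$-term DNF hypotheses, with $k$ equivalence queries if $k$ is given and $k+1$ otherwise. The learner makes $n2^{O(k)}\log^3 n$ membership queries and runs in time $n2^{O(k^2)}\log^3 n$.*

**Proof:** Change the choice of $h$ in Figure 3. Search the $2^{O(t^2)}$ disjunctions of at most $t$ members of $H$ for one that covers $Q(C)$ for every $C\in H$. Let $h$ be any such disjunction, or false if there is none.

Under the assumptions of Lemma 5 the search succeeds, since $g$ qualifies. The chosen $h$ implies $g$. Conversely, Lemma 1 applied to $h$ shows that every member of $H$ implies $h$, and these members include all terms of $g$. Thus $h\equiv g$ still holds, and the proof of Theorem 2 goes through with the added cost of the search.

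If $k$ is given and round $k$ is reached, taking $g=f$ shows that $h\equiv f$. The last query can then be omitted. □

## 6 Concluding Remarks

Lemma 3 also has a probabilistic reading. Its proof constrains at most $2k-2$ bits of $m$. So from any positive example, greedy deletion with a uniformly random $m$ returns a term of the target with probability at least $4^{1-k}$, regardless of $n$.

Alman, Nadimpalli, Patel and Servedio [ANPS25] learn $k$-term DNF in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$, with a much larger bound on the number of equivalence queries. We do not know whether that running time is compatible with $k$ equivalence queries. The present method cannot reach it, since for $k\le n$ an $(n,k)$-universal set has at least $2^k$ members.

## References

[AL86] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 1986.

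[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[ANPS25] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.

[BC92] N. H. Bshouty and R. Cleve. On the exact learning of formulas in parallel. In *33rd Annual Symposium on Foundations of Computer Science*, 1992.

[BGHM93] N. H. Bshouty, S. A. Goldman, T. R. Hancock, and S. Matar. Asking questions to minimize errors. Technical Report WUCS-93-23, Washington University in St. Louis, 1993.

[BR92] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. In *24th Annual ACM Symposium on Theory of Computing*, pages 382–389, 1992.

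[Bsh95] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1), 1995.

[Bsh97] N. H. Bshouty. Simple learning algorithms using divide and conquer. *Computational Complexity*, 6(2):174–194, 1997.

[CM78] A. K. Chandra and G. Markowsky. On the number of prime implicants. *Discrete Mathematics*, 24(1):7–11, 1978.

[FKS02] H. Fleischner, O. Kullmann, and S. Szeider. Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. *Theoretical Computer Science*, 289(1), 2002.

[Hal35] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30, 1935.

[Kus97] E. Kushilevitz. A simple algorithm for learning $O(\log n)$-term DNF. *Information Processing Letters*, 61(6), 1997.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

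[NN90] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. In *22nd Annual ACM Symposium on Theory of Computing*, pages 213–223, 1990.

[NSS95] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *36th Annual Symposium on Foundations of Computer Science*, 1995.

[SST08] R. H. Sloan, B. Szörényi, and G. Turán. On $k$-term DNF with the largest number of prime implicants. *SIAM Journal on Discrete Mathematics*, 21(4), 2008. Also ECCC TR05-023.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
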